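# WHY DUALITY CANNOT BE LINEARIZED ON THE BANACH–MAZUR COMPACTUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal average gives convex functions an affine structure in which Fenchel conjugation is a change of sign. We prove that, for every $d\ge 2$, no such structure exists on the Banach–Mazur compactum of real $d$-dimensional normed spaces: no homeomorphism onto a convex subset of a locally convex space makes duality affine. The obstruction is located at Euclidean space. The spaces isometric to their duals form a compact absolute retract, which stays contractible when any non-Euclidean point is removed, but acquires nonzero reduced mod 2 homology when the Euclidean point is removed. The same holds for the quotient of the compactum by duality. In particular, neither space is a Hilbert cube.

The proof combines a self-dual position for norms, which is preserved by proximal averaging, with a Borsuk–Ulam theorem for orbit spaces.

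**Key words.** Banach–Mazur compactum, Borsuk–Ulam theorem, Fenchel conjugate, Hilbert cube, homotopy, involution, proximal average, self-dual normed space

**AMS subject classifications.** 46B20, 52A21, 52A41, 55M35, 57N20

## 1. Introduction.

A duality is easiest to understand when it can be written as a change of sign. The logarithm achieves this for the inversion of positive numbers and of positive definite matrices. For convex functions, the same service is performed by the *proximal average* $\mathcal P(f_0,\lambda,f_1)$, which Bauschke, Lucet, and Trienis [5] studied as a homotopy commuting with Fenchel conjugation. For example, the functions

$$f_0(x)=\tfrac{1}{2\sqrt2}\,(|x_1|+|x_2|)^2\quad\text{and}\quad f_1(x)=\tfrac{1}{\sqrt2}\max\{|x_1|,|x_2|\}^2 \tag{1.1}$$

are conjugate to each other. They are the ends of a proximal segment whose midpoint is half the squared Euclidean norm, and conjugation reverses this segment.

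To a geometer, however, the functions in (1.1) describe one and the same normed plane, since a rotation by $\pi/4$ carries one to the other. Once isometric spaces are identified, we are in the *Banach–Mazur compactum* $\mathrm{BM}(d)$, where duality has many fixed points besides the Euclidean space $\mathsf E$. We write $\mathrm{SD}(d)$ for the set of these *self-dual* spaces, and $\mathrm{BM}(d)/{*}$ for the quotient in which each space is identified with its dual. Is there a counterpart of the proximal average on $\mathrm{BM}(d)$, that is, a convex structure in which duality is affine?

We show that there is none, in any dimension $d\ge2$. Our main result (Theorem 6.3) states that if $Y$ is either $\mathrm{SD}(d)$ or $\mathrm{BM}(d)/{*}$, then $Y$ is a compact absolute retract and, for $p\in Y$,

$$Y\smallsetminus\{p\}\ \text{is contractible}\quad\Longleftrightarrow\quad p\ne\mathsf E. \tag{1.2}$$

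Thus Euclidean space can be recognized from the bare topology of the set of self-dual spaces. Moreover, there is a compact finite-dimensional family of non-Euclidean self-dual spaces such that every contraction of this family through self-dual spaces passes through $\mathsf E$.

Let us place this among earlier results. The question whether $\mathrm{BM}(d)$ is a Hilbert cube is recorded in [20]. The compactum is an absolute retract [3], and the complement of $\mathsf E$ is a Hilbert cube manifold [2], but $\mathrm{BM}(2)$ is not a Hilbert cube [1, 3]. We neither use nor decide the topological type of $\mathrm{BM}(d)$ itself. Statement (1.2) answers the corresponding questions for $\mathrm{SD}(d)$ and $\mathrm{BM}(d)/{*}$ in all dimensions $d\ge2$. Concerning duality, Higueras-Montaño and Jonard-Pérez [12] proved that polarity, acting on the closed convex subsets of $\mathbb R^d$ that contain the origin, is topologically conjugate to $x\mapsto-x$ on the Hilbert cube. Our theorem shows that duality of normed spaces, taken up to isometry, has no linear model at all.

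Sections 2 and 3 collect what we need from convex analysis and from topology. In Section 4 we introduce the proximal position, which exhibits $\mathrm{BM}(d)$ as the orbit space of a symmetric compact convex set. Section 5 contains the Borsuk–Ulam theorem. The main result and its consequences are proved in Section 6, and Section 7 offers examples. Two technical proofs are placed in the appendices.

## 2. Convex Analysis: Basic Set Up.

Throughout, $d\ge2$ and $X=\mathbb R^d$, with Euclidean norm $|\cdot|$, unit sphere $S$, and energy $q=\frac12|\cdot|^2$. Let $\mathcal F$ be the set of proper lower semicontinuous convex functions on $X$. The proximal average [6, 5] is

$$\mathcal P(f_0,\lambda,f_1)=\big((1-\lambda)(f_0+q)^*+\lambda(f_1+q)^*\big)^*-q .$$

For $f\in\mathcal F$, put

$$h_f:=2(f+q)^*-q\quad\text{and}\quad R_f:=\nabla h_f=2\operatorname{Prox}_f-\operatorname{Id}.$$

FACT 2.1 (Moreau [15]). *The map $f\mapsto h_f$ is a bijection from $\mathcal F$ onto the set of functions $h\colon X\to\mathbb R$ for which $q+h$ and $q-h$ are convex. These are exactly the differentiable functions with nonexpansive gradient. Furthermore, $h_{f^*}=-h_f$ and*

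$$y\in\partial f(x)\quad\Longleftrightarrow\quad R_f(x+y)=x-y. \tag{2.1}$$

The definitions give (compare [4])

$$h_{\mathcal P(f_0,\lambda,f_1)}=(1-\lambda)h_{f_0}+\lambda h_{f_1}\quad\text{and}\quad h_{f\circ U}=h_f\circ U\quad(U\in O(d)). \tag{2.2}$$

A function $f$ is *quadratic-homogeneous* if $f(rx)=r^2f(x)$ for all real $r\neq0$. This holds for $f$ if and only if it holds for $h_f$. In that case $R_f$ is odd, $|R_fx|\le|x|$, and $|h_f|\le q$.

We represent a norm by half its square, and we denote the set of functions so obtained by $\mathcal N$. If $f\in\mathcal N$, then $f^*$ represents the dual norm, and

$$y\in\partial f(x)\quad\Longrightarrow\quad\langle x,y\rangle=2f(x)=2f^*(y). \tag{2.3}$$

The compactum $\mathrm{BM}(d)$ is $\mathcal N/GL(d)$, with the topology of the Banach–Mazur distance. Duality is the involution $[f]^*=[f^*]$, and $\mathsf E=[q]$.

FACT 2.2. *If $f_k,f\in\mathcal N$ and $h_{f_k}\to h_f$ pointwise, then $f_k\to f$ uniformly on $S$. Hence $[f_k]\to[f]$.*

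Indeed, for finite convex functions, pointwise convergence, locally uniform convergence, and epi-convergence coincide, and conjugation preserves epi-convergence [18, Theorems 7.17 and 11.34].

## 3. Topology: Basic Set Up.

Homology and cohomology have coefficients in $\mathbb F_2$, and $H_c^*$ denotes cohomology with compact supports. We use the abbreviations AR and ANR for absolute retracts and absolute neighborhood retracts among metrizable spaces.

FACT 3.1 (see [8, 9, 17]). *Let a compact Lie group act orthogonally on a finite-dimensional space $V$. There are finitely many conjugacy classes of isotropy groups, and some polynomial map on $V$ identifies the orbit space with a closed semialgebraic set. Compact semialgebraic sets are homeomorphic to finite polyhedra, and semialgebraic maps do not increase dimension.*

FACT 3.2 (Hanner [11]). *A compact metric space $Y$ is an ANR if, for every $\varepsilon>0$, its identity map is homotopic, along paths of diameter less than $\varepsilon$, to a map that factors through a finite polyhedron.*

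We also use the following standard properties [14]. A contractible ANR is an AR. Open subsets of ANRs are ANRs. A weakly contractible ANR is contractible. Finally, a map from a compact space into an ANR is homotopic to every sufficiently close map.

FACT 3.3 (Toruńczyk [19]). *A locally compact separable ANR is a Hilbert cube manifold if, for every $j$, any two maps of $[0,1]^j$ into it can be uniformly approximated by maps with disjoint images.*

FACT 3.4 (Keller; see [7]). *An infinite-dimensional compact metrizable convex subset of a Hausdorff locally convex space is homeomorphic to the Hilbert cube. The Hilbert cube is topologically homogeneous.*

## 4. Proximal Position.

We want to choose representatives of normed spaces in a way that respects both conjugation and averaging. Let $g$ be a standard Gaussian vector in $X$. For quadratic-homogeneous $f\in\mathcal F$, define the symmetric matrix

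$$M(f):=\mathbb E\big[R_f(g)\,g^T\big]=\mathbb E\big[h_f(g)(gg^T-I)\big]=d\int_S h_f(\theta)\big((d+2)\theta\theta^T-I\big)\,d\theta. \tag{4.1}$$

Here $d\theta$ is the uniform probability measure. The two identities follow from Gaussian integration by parts and from polar coordinates.

DEFINITION 4.1 (proximal position). *The function $f$ is in* proximal position *if $M(f)=0$; equivalently, if $\mathbb E[\operatorname{Prox}_f(g)\,g^T]=\frac12I$.*

Many classical positions are characterized by isotropy conditions [10], and Gaussian normalizations of duality mappings are studied in [21]. The useful feature of Definition 4.1 is that it is linear in $h_f$. It is therefore preserved by conjugation and by proximal averaging.

THEOREM 4.2. *For every $f\in\mathcal N$, there is exactly one symmetric matrix $H$ such that $f\circ e^H$ is in proximal position.*

*Proof.* See Appendix A. $\square$

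We identify an even function on $S$ with its quadratic-homogeneous extension. Let $\mathcal H\subset L_2(S)$ be the space of even functions orthogonal to all quadratic forms. Taking the trace in (4.1), we see that $M(f)=0$ if and only if $h_f\in\mathcal H$. Set

$$K:=\{h\in\mathcal H\mid q+h\text{ and }q-h\text{ are convex}\}.$$

This set is convex and symmetric. By the Arzelà–Ascoli theorem it is compact in the uniform norm, so the uniform and $L_2$ topologies agree on it. The Hessian of a quadratic-homogeneous extension is controlled by the $C^2(S)$ norm. Consequently,

$$K\text{ contains every }h\in\mathcal H\cap C^2(S)\text{ of sufficiently small }C^2\text{ norm}. \tag{4.2}$$

The group $G_d:=O(d)/\{\pm I\}$ acts orthogonally on $\mathcal H$ by $h\mapsto h\circ U^{-1}$, and it preserves $K$.

THEOREM 4.3 (convex model). *The assignment $h_f\mapsto[f]$ induces a homeomorphism $K/G_d\to\mathrm{BM}(d)$. Under it, $0$ corresponds to $\mathsf E$, and $h\mapsto-h$ corresponds to duality.*

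*Proof.* Let $h\in K$. Then $h=h_f$ for a unique quadratic-homogeneous $f\in\mathcal F$, and $M(f)=0$. The domain of $f$ is a linear subspace containing the range of $\operatorname{Prox}_f$. Since $\mathbb E[\operatorname{Prox}_f(g)g^T]$ is invertible, this subspace is $X$. The same reasoning applies to $f^*$, so $f$ vanishes only at the origin. Thus $f\in\mathcal N$.

The induced map is well defined by (2.2), continuous by Fact 2.2, and surjective by Theorem 4.2. To prove injectivity, suppose that $f$ and $f\circ T$ are both in proximal position. Write $T=e^HU$ with $H$ symmetric and $U$ orthogonal. Then $f\circ e^H$ is in proximal position, so $H=0$ by Theorem 4.2. As $K/G_d$ is compact, the map is a homeomorphism. The remaining assertions follow from Fact 2.1. $\square$

## 5. Orbit Spaces and the Borsuk–Ulam Theorem.

In this section, $G$ is any compact Lie group. We let $\Gamma:=G\times\{\pm1\}$ act on each orthogonal representation of $G$, the second factor acting by scalar multiplication. For a $\Gamma$-invariant set $L$, put

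$$\operatorname{Fix}(L):=\{Gv\mid v\in L,\ -v\in Gv\}\subset L/G .$$

Theorem 4.3 says that, for $G=G_d$,

$$\mathrm{SD}(d)\cong\operatorname{Fix}(K)\quad\text{and}\quad\mathrm{BM}(d)/{*}\cong K/\Gamma. \tag{5.1}$$

A *point class* of an $m$-dimensional manifold is the generator of $H_c^m$ of one of its components. If the manifold is open in a larger locally compact space, we use the same name for the extension by zero of this class. When the complement is semialgebraic of dimension at most $m-2$, the exact sequence of the pair shows that the extended class is nonzero.

We need to integrate along orbits even when their dimensions vary. The following construction is in the spirit of transfers for orbit spaces [16].

LEMMA 5.1. *Let $\Gamma$ act smoothly on a manifold $N$ and on a closed $s$-dimensional manifold $Z$, and suppose that it acts freely on $Z\times N$. There are linear maps*

$$\textstyle\int\colon H_c^i\big((Z\times N)/\Gamma\big)\to H_c^{i-s}(N/\Gamma)$$

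*with the following properties.*

- (i) *They commute with restriction to closed invariant submanifolds of $N$.*
- (ii) *They are linear over $H^*(N/\Gamma)$.*
- (iii) *If $N_0$ is the open set on which $\Gamma$ acts freely, then they send point classes of $(Z\times N_0)/\Gamma$ to point classes of $N_0/\Gamma$.*

*Proof.* See Appendix B. $\square$

DEFINITION 5.2. *A finite-dimensional orthogonal representation $V$ of a compact Lie group $\Lambda$ is* ample *if every nonidentity element of $\Lambda$ has a fixed subspace of codimension at least $\dim\Lambda+2$.*

Suppose that $V$ is ample for $\Lambda$, and set $m:=\dim V-\dim\Lambda$. By Fact 3.1, the nonfree part of $V/\Lambda$ is the image of finitely many subspaces of dimension at most $m-2$. So it has dimension at most $m-2$, and the free part is a nonempty $m$-dimensional manifold. In particular, point classes in $H_c^m(V/\Lambda)$ are nonzero.

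We write $S_V$ for the unit sphere of $V$.

THEOREM 5.3 (Borsuk–Ulam for orbit spaces). *Let $V\subsetneq V'$ be finite-dimensional orthogonal representations of $G$, and set $m:=\dim V-\dim G$.*

- (i) *If $V$ is ample for $G$ and $\operatorname{Fix}(S_V)\neq\varnothing$, then the map $\widetilde H_*(\operatorname{Fix}(S_V))\to\widetilde H_*(\operatorname{Fix}(S_{V'}))$ induced by inclusion is nonzero.*
- (ii) *If $V$ is ample for $\Gamma$, then the map $\widetilde H_{m-1}(S_V/\Gamma)\to\widetilde H_{m-1}(S_{V'}/\Gamma)$ induced by inclusion is nonzero.*

*Proof.* The spaces $\operatorname{Fix}(V)$ and $V/\Gamma$ are the open cones over the finite polyhedra $\operatorname{Fix}(S_V)$ and $S_V/\Gamma$. The group $H_c^{i+1}$ of an open cone is naturally the group $\widetilde H^i$ of its base. Since our coefficients form a field, it suffices to show that the restriction maps

$$H_c^*(\operatorname{Fix}(V'))\to H_c^*(\operatorname{Fix}(V))\quad\text{and}\quad H_c^m(V'/\Gamma)\to H_c^m(V/\Gamma) \tag{5.2}$$

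are nonzero under the respective hypotheses.

Set $r:=\dim V'-\dim V\ge1$. For $k\ge r$, consider

$$E:=(S^k\times V)/\{\pm1\}\ \subset\ E':=(S^k\times V')/\{\pm1\}.$$

These are sums of copies of the tautological line bundle over $\mathbb{RP}^k$. Let $u$ and $u'$ be their Thom classes, and let $w$ generate $H^1(\mathbb{RP}^k)$. The mod 2 Euler class of $E'/E$ is $w^r$. Hence

$$u'|_E=w^ru,\quad\text{and}\quad w^ku\text{ is the point class of the connected manifold }E. \tag{5.3}$$

Let $G$ act on itself by left translation and trivially on $S^k$. Let $\{\pm1\}$ act trivially on $G$ and antipodally on $S^k$. The map $(\gamma,z,v)\mapsto[z,\gamma^{-1}v]$ identifies $(G\times S^k\times V')/\Gamma$ with $E'$, and likewise $(G\times S^k\times V)/\Gamma$ with $E$. We apply Lemma 5.1 to two different groupings of these three factors.

(ii): Take $k=r$, $Z=G\times S^k$, and $N=V'$. Then $\int u'\in H_c^m(V'/\Gamma)$. By (5.3) and Lemma 5.1, its restriction to $V/\Gamma$ is $\int w^ku$, which is a point class. This class is nonzero because $V$ is ample for $\Gamma$.

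(i): Take $k>m+r$, $Z=G$, and $N=S^k\times V'$. Set

$$W:=(S^k\times V/G)/\{\pm1\}\ \subset\ W':=(S^k\times V'/G)/\{\pm1\},$$

and let $\beta:=\int u'\in H_c^{m+r}(W')$. By (5.3) and Lemma 5.1,

$$\textstyle w^{k-r}\,\beta|_W=\int w^ku$$

is a point class of the free part of $W$. That part has dimension $k+m$, and its complement has dimension at most $k+m-2$. Therefore $\beta|_W\ne0$.

We now use the localization argument of Smith theory. The complement of the closed subset $\mathbb{RP}^k\times\operatorname{Fix}(V)$ of $W$ is an $S^k$-bundle over

$$\big((V/G)\smallsetminus\operatorname{Fix}(V)\big)/\{\pm1\},$$

a space of dimension at most $m$. By the Leray spectral sequence, $H_c^i$ of this complement vanishes for $m<i<k$, and in particular for $i=m+r$. Hence $\beta$ has nonzero restriction to $\mathbb{RP}^k\times\operatorname{Fix}(V)$. This restriction factors through $\mathbb{RP}^k\times\operatorname{Fix}(V')$. By the Künneth formula, the first map in (5.2) is nonzero. $\square$

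## 6. Homotopy and Self-Duality.

From here on, $G=G_d$, so that $\dim G=d(d-1)/2$. Let $V_n\subset\mathcal H$ consist of the restrictions to $S$ of forms of degree $2n$ that are orthogonal to all quadratic forms. These invariant subspaces increase with $n$, their union is dense in $\mathcal H$, and

$$m_n:=\dim V_n-\dim G=\binom{2n+d-1}{d-1}-d^2 .$$

LEMMA 6.1. *If $n\ge d^2+2$, then $V_n$ is ample for $\Gamma$, hence for $G$, and $\operatorname{Fix}(S_{V_n})\neq\varnothing$.*

*Proof.* Let $U\in O(d)\smallsetminus\{\pm I\}$. Choose complex linear coordinates that diagonalize $U$, in such a way that $z_1$ and $z_2$ have different eigenvalues. Consecutive monomials in the list $z_1^jz_2^{2n-j}$, $0\le j\le2n$, then have different eigenvalues. So every eigenspace of $U$ on the forms of degree $2n$ has codimension at least $n$.

The subspace $V_n$ has an invariant complement of dimension $d(d+1)/2$ among these forms. Every eigenspace of $U$ on $V_n$ thus has codimension at least

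$$n-d(d+1)/2\ \ge\ \dim G+2 .$$

This covers the elements $(U,\pm1)$ of $\Gamma$. The remaining nonidentity element $(I,-1)$ fixes only $0$.

Finally, the spherical harmonic $\operatorname{Im}(x_1+ix_2)^4$ lies in $V_n$ and changes sign under $x_2\mapsto-x_2$. $\square$

The next lemma will show that no point other than $\mathsf E$ is singular. Distances are measured in $L_2(S)$.

LEMMA 6.2. *For every $\varepsilon>0$, there are continuous $\Gamma$-equivariant maps $A,B\colon K\to K$, each moving points by less than $\varepsilon$, such that $A(K)\subset V_n$ for some $n$, and $A(K)\cap B(K)=\{0\}$.*

*Proof.* Let $\kappa_j$ be the probability density on $O(d)$ proportional to $(d+\operatorname{tr}U)^j$, and put

$$Ah:=\int_{O(d)}\kappa_j(U)\,h\circ U\,dU .$$

Since $K$ is closed, convex, and invariant, $A$ maps $K$ into $K$. It is equivariant because it is linear and $\kappa_j$ is invariant under conjugation. As $j\to\infty$, the densities concentrate at $I$. By equicontinuity, $A$ moves points of $K$ by less than $\varepsilon/2$ for large $j$.

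For a fixed $\theta\in S$, the function $U\mapsto(Ah)(U\theta)$ is a polynomial of degree at most $j$ in the entries of $U$. Hence $A(K)$ spans a finite-dimensional invariant subspace of $\mathcal H$. Such a subspace is a finite sum of spaces of spherical harmonics, so it lies in some $V_n$.

For $a\in V_n$, let $Ja$ be the orthogonal projection onto $\mathcal H$ of the function $a^3|a|$ on $S$. The map $J$ is continuous and $\Gamma$-equivariant, and $J(A(K))$ is bounded in $C^2(S)$. By (4.2), there is $\eta>0$ with $\eta J(A(K))\subset K$. For small $\delta>0$, the map

$$Bh:=(1-\delta)Ah+\delta\eta\,J(Ah)$$

sends $K$ into $K$ and moves points by less than $\varepsilon$.

If $Ah=0$, then $Bh=0$. Otherwise $a:=Ah$ is a nonzero polynomial of mean zero, so it takes both signs on the connected manifold $S$. The function $a^3|a|$ then equals $a^4$ on one nonempty open set and $-a^4$ on another, so it is not real-analytic. Since $Ja$ differs from it by a quadratic form, $Bh$ is not a polynomial. Thus $Bh\notin A(K)$. $\square$

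We are ready for the main result.

THEOREM 6.3 (the Euclidean singularity). *Let $d\ge2$, and let $Y$ be either $\mathrm{SD}(d)$ or $\mathrm{BM}(d)/{*}$. Then the following hold.*

- (i) *$Y$ is a compact AR, and $Y\smallsetminus\{\mathsf E\}$ is a Hilbert cube manifold.*
- (ii) *$Y\smallsetminus\{p\}$ is contractible for every $p\ne\mathsf E$.*
- (iii) *Every neighborhood of $\mathsf E$ in $Y$ contains a finite polyhedron $P$, with $\mathsf E\notin P$, such that $\widetilde H_*(P)\to\widetilde H_*(Y\smallsetminus\{\mathsf E\})$ is nonzero. In particular, $Y\smallsetminus\{\mathsf E\}$ is not contractible.*
- (iv) *If $Y=\mathrm{BM}(d)/{*}$, then $H_{m_n-1}(Y\smallsetminus\{\mathsf E\})\ne0$ for every $n\ge d^2+2$.*

*Proof.* For a $\Gamma$-invariant set $L\subset\mathcal H$, let $\Phi(L)$ denote $\operatorname{Fix}(L)$ in the first case and $L/\Gamma$ in the second. We metrize $\Phi(L)$ by the distance between orbits. By (5.1), $Y=\Phi(K)$. Equivariant maps and homotopies between invariant sets induce maps and homotopies between the corresponding spaces $\Phi(L)$.

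(i): The homotopy $h\mapsto(1-\lambda)h$, which is $f\mapsto\mathcal P(f,\lambda,q)$, contracts $Y$ to $\mathsf E$.

Take $A$ and $B$ from Lemma 6.2. Line segments in $K$ give homotopies from the identity of $Y$ to $\Phi(A)$ and to $\Phi(B)$, along paths of diameter less than $\varepsilon$. The map $\Phi(A)$ factors through $\Phi(K\cap V_n)$. The set $K\cap V_n$ is compact, and it is semialgebraic by the Tarski–Seidenberg theorem. So $\Phi(K\cap V_n)$ is a finite polyhedron by Fact 3.1. By Fact 3.2, $Y$ is an ANR, and therefore an AR.

The images of $\Phi(A)$ and $\Phi(B)$ meet only at $\mathsf E$. Given two maps of a cube into $Y\smallsetminus\{\mathsf E\}$, compose the first with $\Phi(A)$ and the second with $\Phi(B)$. For small $\varepsilon$, the new maps still omit $\mathsf E$, so their images are disjoint. Now apply Fact 3.3.

(ii): Let $\varphi\colon S^j\to Y\smallsetminus\{p\}$ be continuous, where $j\ge0$. Apply Lemma 6.2 with $\varepsilon$ smaller than the distance from $p$ to the image of $\varphi$. Since $p\ne\mathsf E$, one of the maps $\Phi(A)$ and $\Phi(B)$ omits $p$; call it $\psi$. Within $Y\smallsetminus\{p\}$, the map $\varphi$ is homotopic to $\psi\circ\varphi$. The latter is null-homotopic because it factors through the contractible space $Y$. Thus the ANR $Y\smallsetminus\{p\}$ is weakly contractible, and hence contractible.

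(iii): Fix $n\ge d^2+2$. By (4.2), $\rho S_{V_n}\subset K$ for all small $\rho>0$. The finite polyhedron $P:=\Phi(\rho S_{V_n})$ omits $\mathsf E$, and it lies in any prescribed neighborhood of $\mathsf E$ when $\rho$ is small.

For $\ell>n$, the space $\Phi(V_\ell\smallsetminus\{0\})$ deformation retracts radially onto $\Phi(\rho S_{V_\ell})$. By Lemma 6.1 and Theorem 5.3, the kernel of

$$\widetilde H_*(P)\to\widetilde H_*\big(\Phi(V_\ell\smallsetminus\{0\})\big) \tag{6.1}$$

is a proper subspace. These kernels increase with $\ell$, and $\widetilde H_*(P)$ is finite-dimensional. So there is a class $c\in\widetilde H_*(P)$ that belongs to none of them.

Suppose that $c$ vanishes in $Y\smallsetminus\{\mathsf E\}$. Since singular chains have compact support, it already vanishes in $\Phi(L)$ for some compact invariant set $L$ with $\rho S_{V_n}\subset L\subset K\smallsetminus\{0\}$. The orthogonal projections $\Pi_\ell\colon\mathcal H\to V_\ell$ are equivariant and converge to the identity uniformly on $L$. For large $\ell$, they therefore induce a map

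$$\Phi(L)\to\Phi(V_\ell\smallsetminus\{0\})$$

that is the identity on $P$. Then $c$ lies in the kernel of (6.1), a contradiction.

(iv): By Theorem 5.3(ii), the preceding argument can be carried out in degree $m_n-1$. $\square$

COROLLARY 6.4 (rigidity). *Let $d\ge2$. Every self-homeomorphism of $\mathrm{SD}(d)$ or of $\mathrm{BM}(d)/{*}$ fixes $\mathsf E$. So does every self-homeomorphism of $\mathrm{BM}(d)$ that commutes with duality. Neither $\mathrm{SD}(d)$ nor $\mathrm{BM}(d)/{*}$ is a Hilbert cube.*

*Proof.* By Theorem 6.3, both spaces have more than one point, and $\mathsf E$ is the only point whose complement is not contractible. A homeomorphism that commutes with duality preserves $\mathrm{SD}(d)$. The last assertion follows from the homogeneity of the Hilbert cube. $\square$

COROLLARY 6.5 (no linearization). *Let $d\ge2$. There is no homeomorphism from $\mathrm{BM}(d)$ onto a convex subset of a Hausdorff locally convex space under which duality becomes affine.*

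*Proof.* Otherwise $\mathrm{SD}(d)$, as the fixed set of a continuous affine map, would be homeomorphic to a compact metrizable convex set. It is infinite-dimensional by Theorem 6.3(i). Fact 3.4 would make it a Hilbert cube, contrary to Corollary 6.4. $\square$

The obstruction also applies to transformations that obey no algebraic law other than compatibility with duality.

COROLLARY 6.6 (Euclidean space cannot be avoided). *Let $d\ge2$, and let $P\subset\mathrm{SD}(d)$ be as in Theorem 6.3(iii).*

- (i) *Let $\mathcal T\colon\mathrm{BM}(d)\times[0,1]\times\mathrm{BM}(d)\to\mathrm{BM}(d)$ be continuous, with*
$$\mathcal T(a,0,b)=a,\qquad\mathcal T(a,1,b)=b,\qquad\mathcal T(a,\lambda,b)^*=\mathcal T(a^*,\lambda,b^*).$$
*Then for every non-Euclidean self-dual space $b$, there are $a\in P$ and $\lambda\in\,]0,1[$ with $\mathcal T(a,\lambda,b)=\mathsf E$.*
- (ii) *Every continuous self-map of $\mathrm{BM}(d)$ that commutes with duality and is sufficiently close to the identity takes the value $\mathsf E$.*

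*Proof.* (i): The map $(a,\lambda)\mapsto\mathcal T(a,\lambda,b)$ contracts $P$ within $\mathrm{SD}(d)$. By Theorem 6.3(iii), it cannot omit $\mathsf E$. It does omit $\mathsf E$ at $\lambda=0$ and at $\lambda=1$.

(ii): Such a map $\psi$ sends $\mathrm{SD}(d)$ into itself. Its restriction to $P$ is homotopic to the inclusion within the ANR $\mathrm{SD}(d)\smallsetminus\{\mathsf E\}$. If $\psi$ omitted $\mathsf E$, this restriction would factor through the contractible space $\mathrm{SD}(d)$, again contradicting Theorem 6.3(iii). $\square$

REMARK 6.7. Our argument does not determine the homotopy type of $\mathrm{SD}(d)\smallsetminus\{\mathsf E\}$, or the lowest degree in which it has homology. Nor does it decide whether the duality involutions in different dimensions can be topologically conjugate.

## 7. Examples.

The following examples are not used in the proofs.

EXAMPLE 7.1 (the square). *The functions in (1.1) are in proximal position.* The symmetries of the square force $M(f_0)$ to be a scalar matrix. Since $f_0^*$ is a rotation of $f_0$, we have $M(f_0)=M(f_0^*)=-M(f_0)$.

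Theorem 6.3(iii) concerns families of spaces. A single path may well avoid $\mathsf E$.

EXAMPLE 7.2 (from the square to the octagon). Let $f_0$ and $f_1$ represent, in proximal position, the planes whose unit balls are a square and a regular octagon. Rotation by $\pi/4$ changes the sign of $h_{f_0}$, and rotation by $\pi/8$ changes the sign of $h_{f_1}$. Composing with a mirror symmetry, we see that each of the two functions changes sign under some reflection. Rotate the octagon so that these reflections coincide. By (2.2), every $\mathcal P(f_0,\lambda,f_1)$ then represents a self-dual plane. None of these planes is Euclidean, because $h_{f_0}$ and $h_{f_1}$ are eigenvectors of the rotation by $\pi/4$ with different eigenvalues.

EXAMPLE 7.3 (projective spaces). In Theorem 5.3(i), let $G=\{\pm I\}$ act on $V=\mathbb R^n$ and $V'=\mathbb R^{n+1}$. The inclusion in question is $\mathbb{RP}^{n-1}\subset\mathbb{RP}^n$. It is nonzero on reduced homology exactly when $n\ge2$, which is exactly when $V$ is ample for $G$.

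## Appendix A. Proof of Theorem 4.2.

*Existence.* For symmetric $H$, put $f_H:=f\circ e^H$, so that $f_H^*=f^*\circ e^{-H}$. The value $h_{f_H}(z)$ depends continuously on $H$, and $|h_{f_H}|\le q$. By (4.1), the map $H\mapsto M(f_H)$ is continuous.

Choose $a\ge1$ with $a^{-2}q\le f\le a^2q$. The same bounds hold for $f^*$. Let $x:=\operatorname{Prox}_{f_H}(g)$ and $y:=g-x$. By (2.3),

$$2f_H(x)=2f_H^*(y)=\langle x,y\rangle\le|g|^2/4 .$$

Hence $|e^Hx|\le a|g|/2$ and $|e^{-H}y|\le a|g|/2$. If $v$ is a unit eigenvector of $H$ with eigenvalue $s$, then

$$\langle M(f_H)v,v\rangle=2\,\mathbb E\,\langle x,v\rangle\langle g,v\rangle-1=1-2\,\mathbb E\,\langle y,v\rangle\langle g,v\rangle .$$

Use the first expression when $s\ge0$ and the second when $s<0$. The Cauchy–Schwarz inequality gives

$$s\,\langle M(f_H)v,v\rangle\le|s|\big(a\sqrt d\,e^{-|s|}-1\big)\le a\sqrt d-|s| .$$

Summing over an eigenbasis, we find that $\operatorname{tr}(HM(f_H))<0$ on a large sphere in the space of symmetric matrices. By Brouwer's theorem, $M(f_H)=0$ for some $H$.

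*Uniqueness.* We first claim that, for every $f\in\mathcal N$ and every unit vector $v$,

$$\mathbb E\,\langle R_f(g),v\rangle^2<1. \tag{A.1}$$

The function $\langle R_f(\cdot),v\rangle$ is odd and 1-Lipschitz. By the Gaussian Poincaré inequality, its second moment is at most $1$. Equality forces it to equal $\langle\cdot,v'\rangle$ for a unit vector $v'$. In that case (2.1) gives

$$\langle x,v-v'\rangle=\langle y,v+v'\rangle\quad\text{whenever }y\in\partial f(x).$$

For $x=v+v'$, the left side is $0$ and the right side is $2f(x)$. So $v'=-v$. But then $\langle x,v\rangle=0$ for every $x\in X$, which is absurd. This proves (A.1).

Now fix a symmetric $H\neq0$, write $R_t:=R_{f\circ e^{tH}}$ and $R:=R_0$, and set

$$\mu(t):=\operatorname{tr}\big(HM(f\circ e^{tH})\big)=\mathbb E\,\langle Hg,R_t(g)\rangle .$$

We show that $\mu$ is strictly decreasing. The graph of $\partial(f\circ e^{tH})$ is the image of the graph of $\partial f$ under $(x,y)\mapsto(e^{-tH}x,e^{tH}y)$. By (2.1), this means that for every $z\in X$,

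$$R_t(z)=\cosh(tH)\,R(z_t)-\sinh(tH)\,z_t,\quad\text{where}\quad z_t:=\cosh(tH)\,z+\sinh(tH)\,R_t(z).$$

Since $|R_t(z)|\le|z|$ and $R$ is nonexpansive, we obtain successively, as $t\to0$,

$$z_t=z+O(|t||z|),\qquad R_t(z)=R(z)+O(|t||z|),\qquad z_t=z+tHR(z)+O(t^2|z|).$$

The implied constants depend only on $H$. At each point $z$ where $R$ is differentiable, hence almost everywhere, it follows that

$$R_t(z)=R(z)+t\big(DR(z)\,HR(z)-Hz\big)+o(t).$$

Dominated convergence and the bound $\|DR\|\le1$ give

$$\mu'(0)=\mathbb E\,\langle Hg,DR(g)\,HR(g)\rangle-\operatorname{tr}H^2\le(\operatorname{tr}H^2)^{1/2}\big(\mathbb E\,|HR(g)|^2\big)^{1/2}-\operatorname{tr}H^2 .$$

Applying (A.1) to an eigenbasis of $H$ yields $\mathbb E|HR(g)|^2<\operatorname{tr}H^2$. So $\mu'(0)<0$. Replacing $f$ by $f\circ e^{tH}$ shows that $\mu'(t)<0$ for all $t$. Consequently, for $f\in\mathcal N$ and $H\ne0$, the functions $f$ and $f\circ e^H$ cannot both be in proximal position.

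Finally, suppose that $f\circ e^{H_1}$ and $f\circ e^{H_2}$ are both in proximal position. Write $e^{-H_1}e^{H_2}=e^HU$ with $H$ symmetric and $U$ orthogonal. Then $(f\circ e^{H_1})\circ e^H=(f\circ e^{H_2})\circ U^{-1}$ is in proximal position, so $H=0$. Hence $e^{H_2}=e^{H_1}U$, and the uniqueness of the polar decomposition gives $H_1=H_2$. $\square$

## Appendix B. Proof of Lemma 5.1.

We use standard properties of direct images of sheaves; see [13, Chapter II]. The projection

$$\pi\colon(Z\times N)/\Gamma\to N/\Gamma$$

is proper. Its fiber over the orbit of $y$ is $Z/\Gamma_y$, where $\Gamma_y$ is the isotropy group of $y$. As $\Gamma_y$ acts freely on $Z$, this fiber is a closed manifold of dimension at most $s$. By proper base change, $R^j\pi_*\mathbb F_2=0$ for $j>s$.

For $y\in N$, define $\iota_y\colon Z\to(Z\times N)/\Gamma$ by $\iota_y(z)=[z,y]$. Let $[Z]$ be the mod 2 fundamental class, summed over all components of $Z$. Given an open set $O\subset N/\Gamma$ and a class $\alpha\in H^s(\pi^{-1}O)$, consider the function

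$$y\mapsto\langle\iota_y^*\alpha,[Z]\rangle$$

on the preimage of $O$ in $N$. It is locally constant by homotopy invariance. It is $\Gamma$-invariant because $\iota_{\gamma y}=\iota_y\circ\gamma^{-1}$ and every diffeomorphism of $Z$ preserves $[Z]$. Since the orbit map is open, it descends to a locally constant function on $O$. This defines a sheaf morphism $R^s\pi_*\mathbb F_2\to\mathbb F_2$.

Composing with truncation, we obtain a morphism

$$R\pi_*\mathbb F_2\to(R^s\pi_*\mathbb F_2)[-s]\to\mathbb F_2[-s] \tag{B.1}$$

in the derived category of sheaves on $N/\Gamma$. Define $\int$ to be the induced map on cohomology with compact supports.

The morphism (B.1) is compatible with restriction to closed invariant submanifolds, by proper base change and its description on fibers. This gives (i). Every morphism in the derived category induces maps that are linear over $H^*(N/\Gamma)$, which gives (ii).

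These induced maps also commute with extension by zero from open sets. So (iii) may be checked over a small open ball $O\subset N_0/\Gamma$, where $\pi$ is the projection $O\times Z\to O$. There a point class is the product of the point class $\omega$ of $O$ and the top class of one component of $Z$. The latter evaluates to $1$ on $[Z]$, so the product is sent to $\omega$. $\square$
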